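# Differential Covariance at a Few Frequencies Separates a Recorded Network from Hidden Circuits and Common Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrecorded neurons create false connections between recorded ones. The differential covariance of Lin et al. (2017) suppresses them approximately and leaves the remainder to a sparse plus low-rank decomposition. We ask how much hidden activity differential covariances can remove exactly. We let $n$ passive neurons receive any number of independent common inputs, and also an arbitrary hidden feedback circuit acting along $r$ unknown directions. For almost all input spectra, $K$ frequency bands determine those directions, and the connectivity modulo them, when $K(n-r-1)>2(n+r)$. They generically fail under the reverse inequality. Sparse networks are then recovered completely, and when $r=0$ no sparsity is needed. For the passive neuron model of Lin et al., whose spectra are not generic, we classify the networks that can be recovered when enough hidden neurons are present. Three frequencies suffice for all but two explicit families.

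## 1 Introduction

Even the largest recordings sample a small part of a circuit, so most of the input to a recorded neuron comes from cells that are not seen. Lin et al. (2017) found that covariances between voltages and their derivatives are less affected by shared input than ordinary covariances. Their theory covers weak synapses without loops. To handle hidden neurons, they apply a sparse plus low-rank decomposition (Chandrasekaran et al., 2011).

Existing guarantees restrict the hidden population in several ways. Jalali and Sanghavi (2012) need a sparse network and few latent variables. Veedu and Salapaka (2023) reduce correlated noise to a similar decomposition. Geiger et al. (2015) allow at most as many hidden as observed variables. They prove uniqueness for non-Gaussian noise and, without feedback, a finite ambiguity from covariances. Wakhloo and Mizera (2026) assume uncorrelated sources, and Garcez Vicente and Salehkaleybar (2026) use known instruments. Dynamical differential covariance (Chen et al., 2022) regresses derivatives on voltages, and is biased when hidden input is correlated with the voltages.

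In this paper, we place no bound on the number or strength of the hidden neurons, and we allow loops. We start from the observation of Nolte et al. (2004) that a mixture of independent sources has a real cross-spectrum. Applied to input currents, it says that the network defines a subspace on which certain differential covariances vanish. We determine when this subspace is unique.

Section 2 introduces the models and the method, section 3 presents the results, and section 4 discusses their limits. Formal statements and proofs are in the appendices.

## 2 Methods

### 2.1 Network models

#### 2.1.1 Hidden circuit model

The recorded voltages $V\in\mathbb R^n$ obey
$$\dot V=GV+\xi+Lz. \tag{1}$$

- $G$ holds the leaks and synaptic weights. It has no eigenvalue on the imaginary axis. It may be unstable if hidden inhibition stabilizes the system.
- $\xi$ has a real spectral density. This holds for private noise plus any number of independent common inputs, with any weights and spectra.
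- $L$ is an $n\times r$ matrix of rank $r$, and $z$ is the output of a hidden circuit. The circuit may be large, nonlinear and delayed, and may be driven by $V$ and $\xi$.

All processes are jointly stationary with continuous spectral densities. The total input $\xi+Lz$ has a positive definite spectral density $N(\omega)$, so $V$ has spectral density
$$S=H^{-1}NH^{-*},\qquad H=i\omega-G.$$
Scalars in matrix expressions stand for multiples of the identity.

Put $m=n-r$. Let $L^\perp$ be the orthogonal complement of the columns of $L$, and let the rows of $\Pi$ be a basis of it. Then $N(\omega)$ lies in the real vector space
$$\mathcal H=\{N=N^*:\ \Pi N\Pi^T\text{ is real}\}.$$
None of $G$, $L$, $r$ or $N$ is known to the observer.

#### 2.1.2 Passive neuron model

This is the first model of Lin et al., with arbitrary weights. Here $r=0$ and $G$ is stable. There are $d$ unconnected hidden neurons with leak $g>0$, projecting through $B\in\mathbb R^{n\times d}$. Every neuron receives its own unit white noise, so
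$$N(\omega)=I+\frac{BB^T}{\omega^2+g^2}. \tag{2}$$
The method does not use this form of $N$.

### 2.2 Recovery from differential covariances

#### 2.2.1 Step 1: differential covariance in a frequency band

Pass $(\dot V,V)$ through a band-pass filter with gain $\kappa(\omega)$ and call the result $U$. Its differential covariance is
$$\operatorname{cov}(\dot U,U)=-\frac1\pi\int_0^\infty\omega\,|\kappa(\omega)|^2\,\Omega(\omega)\,d\omega,\qquad
\Omega=\begin{pmatrix}\omega^2\operatorname{Im}S&\omega\operatorname{Re}S\\-\omega\operatorname{Re}S&\operatorname{Im}S\end{pmatrix}.$$
The lower right block gives the original differential covariance of the filtered voltages. Our data are the narrow-band limits $\Omega_k=\Omega(\omega_k)$ at $K$ distinct positive frequencies.

#### 2.2.2 Step 2: finding the subspace where it vanishes

Define
$$\mathcal L(G,L)=\{(u,-G^Tu):u\in L^\perp\}\subset\mathbb R^{2n}.$$
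Since $\Pi(\dot V-GV)=\Pi\xi$, we have $w^T\Omega_kw'=0$ for all $w,w'\in\mathcal L(G,L)$.

An *explanation of order $r'$* is a subspace $\mathcal L(G',L')$ on which every $\Omega_k$ vanishes, where $L'$ has rank $r'$ and $G'$ has no imaginary eigenvalue. Every model (1) that reproduces the data gives an explanation. We choose one of smallest order.

The subspace $\mathcal L(G,L)$ encodes the range of $L$ and the matrix $\Pi G$. No method can obtain more of $G$ from (1) alone, because replacing $(G,z)$ by $(G+LJ,\,z-JV)$ leaves $V$ unchanged.

#### 2.2.3 Step 3: sparse completion

If $r>0$, we take each column of $G$ to be the sparsest vector with the known image under $\Pi$.

## 3 Results

### 3.1 False connections in the original differential covariance

Take three recorded neurons with unit leaks and one synapse $1\to2$ of weight $w$. Let a hidden neuron with unit leak project to neurons 1 and 3 with weights $b_1,b_3$. The Lyapunov equation gives
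$$\operatorname{cov}(\dot V_2,V_1)=\frac{w(4+b_1^2)}{16},\qquad \operatorname{cov}(\dot V_2,V_3)=\frac{wb_1b_3}{16}.$$
For large $b_3$, the false connection exceeds the true one. The cancellation in Step 2, by contrast, is exact at every strength.

### 3.2 A few frequencies separate the network from the hidden population

Theorem 1 shows that, for every nondegenerate $(G,L)$ and almost all input spectra, Step 2 returns the true subspace when
$$K(n-r-1)>2(n+r). \tag{3}$$
Under the reverse inequality there is generically a continuum of explanations. For $n=50$, condition (3) gives:

| Number of frequencies $K$ | 3 | 4 | 5 | 10 | 197 |
|---|---|---|---|---|---|
| Largest $r$ | 9 | 15 | 20 | 32 | 48 |

The number of common inputs does not appear in (3). If $L$ is in general position, Step 3 recovers every $G$ with at most $(n-r)/2$ nonzero entries per column (Corollary 1). Thus $r$ and the number of synapses per neuron can both be proportional to $n$. Corollary 2 shows that finite networks of passive neurons produce the required spectra for almost all weights.

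With $n(3n-1)/2$ frequencies and a mild rank condition, Step 2 reduces to linear equations (Theorem 2).

### 3.3 Passive neuron model results

The spectra (2) are too special for Theorem 1. Let $\mu$ be the largest geometric multiplicity of a complex eigenvalue of $G$. Call $G$ *exceptional* if it is

- a scalar plus a matrix of rank at most one, or
- symmetric with exactly two distinct eigenvalues.

For $n\ge4$, $d>\mu$ and almost every $B$, any three given frequencies determine $G$ if and only if $G$ is not exceptional (Theorem 3). The comparison is with all stable networks whose input has a real spectrum. In particular, an excitatory synapse is distinguished from a reversed inhibitory one, which the sign rule of Lin et al. does not do. Their 50-neuron circuit is not exceptional and has $\mu=3$ and $d=10$.

Two frequencies never suffice. Hidden neurons also turn out to help: a network with $\mu=1$ is determined when it has two of them, but not when it has one or none (Theorem 4).

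## 4 Discussion

### 4.1 Generalizability of the method

Low-rank regularization spends one dimension on each hidden input. Here independent inputs cost nothing, and only the output directions of interacting hidden neurons are counted. The dynamics of those neurons need not be modeled. Only second moments are used, so the results cover Gaussian activity.

The proof of Theorem 1 is an incidence count of the kind used by Buhler et al. (1987) for generic skew forms. Our forms are not generic, because each comes from a Hermitian matrix, and they share a prescribed subspace. Lemma 1 handles both features.

### 4.2 Caveats and future directions

The theorems concern exact spectra of passive recorded neurons. We give no sample-size bounds or simulations, and we leave equality in (3) open. A statement for almost every $B$ does not certify a particular patterned $B$, such as the one simulated by Lin et al.

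Near the threshold (3) we prove uniqueness but give no efficient algorithm. The search resembles key recovery in the unbalanced oil and vinegar signature scheme (Kipnis et al., 1999), so it may be hard for large $r$.

# Appendix

We use twice the following elementary fact.

**(P)** If linear maps $\pi,\pi'$ satisfy $\pi x\wedge\pi'x=0$ for all $x$, and $\pi$ has rank at least two, then $\pi'$ is a multiple of $\pi$.

To see this, compare the ratios at $x$, $y$ and $x+y$ when $\pi x$ and $\pi y$ are independent.

## A Hidden circuit derivations

Assume $m\ge2$. Write $\mathcal L=\mathcal L(G,L)$ and $\rho=(n+r)/(m-1)$. Then (3) reads $K>2\rho$, and $\rho\ge m/(m-1)$.

### A.1 One frequency

The map $\iota_\omega(u,v)=H^{-T}(i\omega u+v)$ is a real-linear isomorphism $\mathbb R^{2n}\to\mathbb C^n$. It sends $\mathcal L$ to $L^\perp$, and
$$w^T\Omega w'=\operatorname{Im}\big[\iota_\omega(w)^TN\,\overline{\iota_\omega(w')}\big].$$

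Let $\mathcal E\subset\mathbb C^n$ be a real subspace of dimension $m$, and let the rows of $T$ be a real basis of it. Call $\mathcal E$ *admissible* if $T$ has complex rank $m$ and $TNT^*$ is real for some positive definite $N\in\mathcal H$. The image of an explanation of order $r$ is admissible, with $T=\Pi'(i\omega-G')H^{-1}$.

Let $c(\mathcal E)$ be the rank of the linear map $N\mapsto\operatorname{Im}TNT^*$ on $\mathcal H$.

**Lemma 1.** An admissible $\mathcal E$ has $c(\mathcal E)=0$ only if $\mathcal E=\theta L^\perp$ for a complex number $\theta$ of modulus one. For $c\ge1$, the admissible $\mathcal E$ with $c(\mathcal E)=c$ form a set of dimension at most $2\rho c$.

**Proof.** Let $\mathcal A$ be the space of real antisymmetric $\alpha$ with $\operatorname{tr}(\alpha TNT^*)=0$ for all $N\in\mathcal H$. Then $c=\binom m2-\dim\mathcal A$. By the definition of $\mathcal H$, $\alpha\in\mathcal A$ exactly when
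$$T^*\alpha T=\Pi^Ta\Pi\quad\text{for a real antisymmetric }a. \tag{4}$$

Let the ranges of the elements of $\mathcal A$ span a space of dimension $j$. Choose the basis of $\mathcal E$ so that this is the space of the first $j$ coordinates. Since $T$ is onto and $T^*$ is injective, taking ranges in (4) shows that the first $j$ rows of $T$ have the form
$$T_0=(T_R+iT_I)\Pi_0.$$
Here $\Pi_0$ has $j$ independent rows in $L^\perp$, and $T_R+iT_I$ is invertible.

The polynomial $\det(T_R+tT_I)$ is nonzero at $t=i$, hence at some real $t$. After a real change of basis, $(1-it)T_0=(I+iZ)\Pi_0$ with $Z$ real. Admissibility gives $ZN_0=N_0Z^T$ for the real positive definite matrix $N_0=\Pi_0N\Pi_0^T$. So $Z$ is diagonalizable over $\mathbb R$, and after changing both bases we may take it diagonal.

Let its eigenvalues have multiplicities $j_1,\dots,j_e$. For $\alpha$ supported on the first $j$ coordinates, (4) says $\alpha Z=Z\alpha$. Hence $\dim\mathcal A=\sum_a\binom{j_a}2$, and
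$$2c=(m-j)(m-1)+\sum_a j_a(m-j_a). \tag{5}$$
Moreover, $\mathcal E$ contains $\bigoplus_a\theta_a\mathcal U_a$, where $|\theta_a|=1$ and $\mathcal U_a\subset L^\perp$ has dimension $j_a$. If $c=0$, then (5) forces $j_1=m$, which proves the first claim.

Otherwise every $j_a<m$. Choosing the phases, the $\mathcal U_a$ and then the rest of $\mathcal E$ takes at most
$$\sum_a\big[1+j_a(m-j_a)\big]+(m-j)(n+r)$$
parameters. Since $j_a(m-j_a)\ge m-1$, each bracket is at most $\rho\,j_a(m-j_a)$. By (5), the total is at most $2\rho c$. End of proof.

### A.2 The threshold

Call $(G,L)$ *degenerate* if $G^T$ maps $L^\perp$ into itself and satisfies a quadratic equation there. If $r\ge1$ and $G$ is not scalar, almost every $L$ is nondegenerate.

**Theorem 1.** Fix $K$ distinct positive frequencies.

(a) Let $(G,L)$ be nondegenerate and let (3) hold. For all positive definite $(N(\omega_k))_k\in\mathcal H^K$ outside a proper algebraic subset, $\mathcal L$ is the only explanation of order at most $r$.

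(b) If $K(n-r-1)<2(n+r)$, then for almost all $G$, $L$ and input spectra there is a continuum of explanations of order $r$.

**Proof.** (a) An explanation of smaller order contains infinitely many of order $r$, so it suffices to treat order $r$. Consider the subspaces $\mathcal L'\ne\mathcal L$ whose $K$ images are admissible, and put $c_k=c(\iota_{\omega_k}\mathcal L')$.

*At most one $c_k$ is zero.* Through $\iota_\omega$, multiplication by $a+ib$ acts on $(u,v)$ by
$$\phi=\begin{pmatrix}a&b/\omega\\-b\omega&a\end{pmatrix}.$$
If $c_1=c_2=0$, Lemma 1 gives $\mathcal L'=\phi_1\mathcal L=\phi_2\mathcal L$, with both values of $b$ nonzero. The ratio of the off-diagonal entries of $\phi_k$ determines $\omega_k$. So $\psi=\phi_2^{-1}\phi_1$ is a nonscalar $2\times2$ matrix preserving $\mathcal L$. With $A=-G$, this means that for $u\in L^\perp$,
$$u':=\psi_{11}u+\psi_{12}A^Tu\in L^\perp,\qquad A^Tu'=\psi_{21}u+\psi_{22}A^Tu.$$
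If $\psi_{12}\ne0$, then $A^T$ preserves $L^\perp$ and satisfies a quadratic equation there. If $\psi_{12}=0$, it is scalar there. Both contradict nondegeneracy.

*Counting dimensions.* Split the subspaces $\mathcal L'$ into finitely many semialgebraic families according to $(c_1,\dots,c_K)$. Each member of a family imposes $\sum c_k$ independent linear conditions on $\mathcal H^K$.

- If $\min c_k\ge1$, the family has dimension at most $2\rho\min c_k<\sum c_k$.
- If $\min c_k=0$, it has dimension at most one, while $\sum c_k\ge K-1\ge2$.

In both cases, the spectra explained by some member form a semialgebraic set of positive codimension. Such a set lies in a proper algebraic subset.

(b) The subspaces $\mathcal L(G,L)$ fill an open subset of a Grassmannian of dimension $m(n+r)$. Each imposes $K\binom m2$ independent conditions on the data $(S(\omega_k))_k$. Hence the analytic manifold of pairs (explanation, data) has larger dimension than the space of data. Outside a null set, its projection to the data has locally constant rank, and there the fibers have positive dimension. End of proof.

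The next step is the standard sparsity argument of Donoho and Elad (2003).

**Corollary 1.** In Theorem 1(a), suppose $r\ge1$, every $r$ rows of $L$ are independent, and each column of $G$ has at most $m/2$ nonzero entries. Then Step 3 returns $G$.

**Proof.** A nonzero vector in the range of $L$ has at most $r-1$ zeros, hence more than $m$ nonzero entries. It cannot be the difference of two vectors with at most $m/2$ each. End of proof.

For a concrete hidden population, take the following passive neurons, each with its own white noise.

- There are $K$ groups of $n$ unconnected neurons. Group $j$ has leak $g_j$ and projects to $V$ through $B_j$.
- There are $2K$ groups of $r$ neurons. Group $j$ has leak $\lambda_j$ and receives $W_jV$.
- There are $r$ output neurons $z$ with leak $\lambda_0$. They receive the sum of the latter $2K$ groups.

The $g_j$ are distinct, as are the $\lambda_j$, and all leaks are positive.

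**Corollary 2.** Under the hypotheses of Theorem 1(a), its conclusion holds for almost all $B_j,W_j$ that make this system stable.

**Proof.** We have $N=(I-L\Gamma H^{-1})^{-1}N_0(I-L\Gamma H^{-1})^{-*}$, where
$$\Gamma=\frac1{i\omega+\lambda_0}\sum_j\frac{W_j}{i\omega+\lambda_j},\qquad N_0=I+\sum_j\frac{B_jB_j^T}{\omega^2+g_j^2}+f(\omega)LL^T,$$
and $f\ge0$ depends only on the leaks. The map from the weights to $\mathcal H^K$ is rational, so it suffices to show that its differential is onto at one point. Take $B_j=I$ and $W_j=0$.

The Cauchy matrix $1/(\omega_k^2+g_j^2)$ is invertible, so varying the $B_j$ gives arbitrary real symmetric changes at the $K$ frequencies. The Cauchy matrix $1/(\pm i\omega_k+\lambda_j)$ is invertible, so varying the $W_j$ gives arbitrary complex $\Gamma(\omega_k)$. This gives all changes $L\Xi_k+\Xi_k^*L^T$. The two kinds of change span $\mathcal H^K$. End of proof.

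### A.3 Recovery by linear equations

**Theorem 2.** Suppose $m\ge3$, the matrix $(\lambda-G,\ L)$ has rank at least $n-1$ for every $\lambda\in\mathbb C$, and $K\ge n(3n-1)/2$. Consider real matrices $\alpha,\gamma$ antisymmetric and $\beta$ symmetric. For almost all input spectra, the solutions of
$$\operatorname{tr}\big[(\omega_k^2\alpha+i\omega_k\beta+\gamma)S(\omega_k)\big]=0,\qquad k=1,\dots,K, \tag{6}$$
are exactly the triples with
$$\alpha L=0,\qquad\beta=\alpha G-G^T\alpha,\qquad\gamma=G^T\alpha G. \tag{7}$$
Two further linear systems then give $\mathcal L$.

**Proof.** For the triples (7), the trace in (6) is $\operatorname{tr}(\alpha N)=0$. They form a space of dimension at least three, within a space of dimension $n(3n-1)/2$.

Impose the equations one at a time. For almost all spectra, each equation either lowers the dimension, or holds on the current solution space for every $N(\omega_k)\in\mathcal H$. The second case occurs at least twice. At two such frequencies $\omega_k,\omega_l$, every final solution satisfies
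$$\omega^2\alpha+i\omega\beta+\gamma=H^*a_\omega H,$$
with $a_\omega$ real antisymmetric and $a_\omega L=0$.

Imaginary parts show that $\delta=a_{\omega_k}-a_{\omega_l}$ satisfies $\delta G=G^T\delta$. So the range of $\delta$ is a $G^T$-invariant subspace of $L^\perp$. Both $\delta$ and $(G^T-\lambda)\delta$ are antisymmetric and have even rank. Every eigenspace of $G^T$ on this range therefore has even dimension, and the rank hypothesis forces $\delta=0$. Real parts now give $\alpha=a_{\omega_k}$, and (7) follows.

The ranges of the matrices $\alpha$ span $L^\perp$. Next find any $\tilde G$ with $\alpha\tilde G-\tilde G^T\alpha=\beta$ for all solutions. Then $x^T\alpha(\tilde G-G)x=0$ for all $\alpha$ and $x$, so (P) gives $\Pi\tilde G=\Pi G+t\Pi$. Finally,
$$\tilde G^T\alpha\tilde G-\gamma=t(\tilde G^T\alpha+\alpha\tilde G)-t^2\alpha.$$
This is a linear system in $(t,t^2)$. Its solution is unique unless $\tilde G^T\alpha+\alpha\tilde G$ is always a multiple of $\alpha$. Taking $\alpha$ of rank two, that would make every plane in $L^\perp$ invariant under $G^T$. Since $m\ge3$, $G^T$ would be scalar on $L^\perp$, contrary to the rank hypothesis. End of proof.

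## B Passive neuron derivations

### B.1 Generic frames

Assume $n\ge4$, and put
$$A=-G,\quad F=A^2,\quad s=\omega^2,\quad C=BB^T,\quad M=g^2+C,\quad E=F-M.$$
Write $\operatorname{alt}X=X-X^T$. The matrix $A$ is the principal square root of $F$, so each is a polynomial in the other. They have the same $\mu$, and one is symmetric, or a scalar plus rank one, exactly when the other is. Call $A$ *quadratic* if it satisfies a quadratic equation.

Let $\mathcal S$ be the space of symmetric $D$ with $FD=DF^T$. The kernel of such a $D$ is $F^T$-invariant, and its range is $F$-invariant.

Write $C=\sum_{i\le\ell}\sigma_ie_ie_i^T$, where $\ell=\min(d,n)$ and $(e_1,\dots,e_n)\in SO(n)$. For Gaussian $B$, the frame can be taken uniform and independent of the $\sigma_i$, whose joint density is positive almost everywhere. So "almost every $B$" means almost every frame and almost all positive $\sigma_i$. Put $F_{ij}=e_i^TFe_j$, and define $A_{ij}$ likewise.

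If $A$ is not scalar, almost every frame has these properties:

- **(G1)** $e_1,\dots,e_\mu$ lie in no proper subspace invariant under $F$, and in none invariant under $F^T$.
- **(G2)** $F_{ij}\ne0$ for $i\ne j$.
- **(G3)** $F_{ij}\ne F_{ji}$ for $i\ne j$, unless $F$ is symmetric.
- **(G4)** $F_{n-1,1}A_{n1}\ne F_{n1}A_{n-1,1}$, unless $A$ is quadratic.

Each requires that certain analytic functions on $SO(n)$ be nonzero, and none of these functions vanishes identically. For (G1), use the rational canonical form. For (G4), choose $e_1$ with $e_1,Ae_1,Fe_1$ independent.

By (G1), **an element of $\mathcal S$ that kills $e_1,\dots,e_\mu$ is zero.**

**Lemma 2.** Suppose $F$ is neither symmetric nor a scalar plus rank one. For almost every frame, if $F_{ij}t_j=F_{ji}t_i$ on a set of at least three indices, then those $t_i$ all vanish.

**Proof.** By (G2), it suffices to show that $F_{12}F_{23}F_{31}=F_{21}F_{32}F_{13}$ fails in some frame. Suppose it always holds. For orthonormal $x,y$ and $z\perp x,y$,
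$$(x^TFy)(z\cdot F^Ty)(z\cdot Fx)=(y^TFx)(z\cdot Fy)(z\cdot F^Tx).$$
For generic $x,y$, all factors are nonzero as functions of $z$. Unique factorization gives
$$x\wedge y\wedge Fx\wedge Fy=0\qquad\text{or}\qquad x\wedge y\wedge Fx\wedge F^Tx=0.$$
By analyticity, one alternative holds for all orthonormal pairs, and hence for all pairs.

In the first case, fix $x$ such that $x,Fx$ span a plane. Applying (P) modulo this plane shows that some $F-\lambda$ has its range in the plane. Its rank must be two. Then $x'\wedge y'\wedge Fx'\wedge Fy'\ne0$ for generic $x',y'$, a contradiction.

In the second case, $x\wedge Fx\wedge F^Tx=0$ for all $x$, since $n\ge4$. In a generic frame there are then numbers $\nu_i$ with $F_{ij}=\nu_iF_{ji}$ for $j\ne i$. Thus $\nu_2\nu_3=1$, while the supposed identity gives $\nu_1\nu_2\nu_3=1$. So $F_{12}=F_{21}$, contradicting (G3). End of proof.

**Lemma 3.** Let $D_0,D_1$ be symmetric operators on a space of dimension at least three. If $D_0u\in\operatorname{span}(u,D_1u)$ for almost every $u$, then some $D_0+\tau D_1$ is scalar.

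**Proof.** This is clear if $D_1$ is scalar. Otherwise choose a non-eigenvalue $a$ between the extreme eigenvalues of $D_1$. On the manifold $\{|u|=1,\ u^TD_1u=a\}$, the vectors $u,D_1u$ are a basis of the normal space. By continuity, $D_0u$ is normal too. So $u^TD_0u$ equals a constant $a'$ on a component.

The form $u^T(D_1-a)u$ has rank at least three and is irreducible. The form $u^T(D_0-a')u$ vanishes on a smooth open piece of its real zero set, so it is a multiple of it. End of proof.

### B.2 Reduction to a linear equation

Let $G'=G-X$ and $R=(F+s)^{-1}$. Since $(i\omega-G')H^{-1}=I+XR(A-i\omega)$, the input spectrum required by $G'$ is real exactly when
$$P^TX^T-XP+XQX^T=0,\qquad P=RN,\quad Q=R\operatorname{alt}(AN)R^T. \tag{8}$$
A subscript $k$ denotes evaluation at $\omega_k$.

**Lemma 4.** Let $A$ be nonscalar and $d\ge\mu$. For almost every $B$, the matrix $E$ is invertible, and every nonzero solution of (8) at three frequencies has the form
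$$X=(D-A)^{-1}E,$$
where $D$ is symmetric, commutes with $C$, and satisfies
$$\operatorname{alt}(FD)=\operatorname{alt}(AM-AF^T). \tag{9}$$
Conversely, for any $d$, whenever $E$ and $D-A$ are invertible, such an $X$ solves (8) at all frequencies.

**Proof.** *$E$ is invertible.* Let $F-g^2$ have nullity $\nu\le\mu$, with left and right kernel bases $U_1,U_2$. The coefficient of $\varepsilon^\nu$ in $\det(F-g^2-\varepsilon C)$ is a nonzero multiple of $\det(U_1^TCU_2)$. This is nonzero when $B$ has $\nu$ generic columns and the others vanish. So $\det E$ is a nonzero polynomial in $B$.

*$X$ is invertible.* Let $\mathcal K=\ker X^T$. Equation (8) gives $P_k\mathcal K\subset\ker X$, with equality by dimension. So $\mathcal K$ is invariant under $P_1^{-1}P_k$. Now $P_k$ is a multiple of $\tilde P_k=R_k(M+s_k)=I-R_kE$, and
$$\tilde P_1^{-1}\tilde P_k-I=(s_k-s_1)(M+s_1)^{-1}R_kE.$$
Taking inverses, $E\mathcal K$ is invariant under $(F+s_k)J$ for $k=2,3$, where $J=(M+s_1)E^{-1}$. It is therefore invariant under $J$ and $F$. Since $J^{-1}=(F+s_1)(M+s_1)^{-1}-I$, it is also invariant under $C$.

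As the $\sigma_i$ are distinct, each $e_i$ with $i\le\ell$ either lies in $E\mathcal K$ or is orthogonal to it. By (G2), the same alternative holds for all of them. By (G1), $E\mathcal K$ is zero or the whole space. Thus a nonzero $X$ is invertible.

*The linear equation.* Put $Y=X^{-1}$ and $Z=A+FY$. Multiply (8) on the left by $R^{-1}Y$ and on the right by its transpose. The result says that $(Z+sY)(M+s)$ is symmetric. This expression is quadratic in $s$, so symmetry at three values is equivalent to symmetry at all values. That is, $Y$, $Z+YM$ and $ZM$ are symmetric.

Set $D=Z-MY=A+EY$. For symmetric $Y$, the last two conditions say that $D$ is symmetric and commutes with $M$. Finally, $Y$ is symmetric exactly when $(D-A)E^T$ is, which is (9). These last steps are reversible. End of proof.

### B.3 Which networks are determined

**Theorem 3.** In the passive neuron model, let $n\ge4$ and $d>\mu$, and fix three distinct positive frequencies. For almost every $B$:

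(a) if $G$ is not exceptional, it is the only stable matrix giving an explanation of order zero;

(b) if $G$ is exceptional, there are stable $G'\ne G$, arbitrarily close to $G$, that give explanations of order zero at all frequencies.

**Proof.**

**Case 1: $A$ is not quadratic.** Then $G$ is not exceptional, $\mu\le n-2$ and $\ell>\mu$. We show that (9) has no solution of the required kind.

Solvability is decided by comparing two ranks, each constant almost everywhere. So suppose that (9) is solvable almost everywhere. Subtract solutions for two values of $\sigma_1$ and rescale. For almost every frame, we obtain a symmetric $D$ with eigenvectors $e_1,\dots,e_{\mu+1}$ and
$$\operatorname{alt}(FD)=\operatorname{alt}(Ae_1e_1^T). \tag{10}$$
We claim that (10) then has a symmetric solution with eigenvectors $e_1,\dots,e_\mu$ that is scalar on $\mathcal U=\operatorname{span}(e_{\mu+1},\dots,e_n)$.

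If $\dim\mathcal U=2$, then $D$ is diagonal in the frame, with entries $t_i$. Equation (10) gives $F_{ij}t_j=F_{ji}t_i$ for $i,j\ge2$. Hence $t_2=\dots=t_n$, by (G2) if $F$ is symmetric and by Lemma 2 otherwise.

If $\dim\mathcal U\ge3$, fix generic $e_1,\dots,e_\mu$. Two solutions with these eigenvectors differ by an element of $\mathcal S$ whose eigenvalues on them satisfy $F_{1i}t_i=F_{i1}t_1$. If $t_1=0$, that element vanishes. So the solutions have the form $D_0+\tau D_1$, possibly with $D_1=0$, and they all preserve $\mathcal U$. Almost every choice of $e_{\mu+1}\in\mathcal U$ is an eigenvector of one of them. Lemma 3 proves the claim.

Let this solution equal $x$ on $\mathcal U$, with $De_1=ye_1$. The $(n-1,n)$ entry of (10), together with (G3), gives $x\operatorname{alt}F=0$. The $(i,1)$ entries then give
$$(y-x)F_{i1}=A_{i1},\qquad i=n-1,\ n.$$
This contradicts (G4). By Lemma 4, only $X=0$ solves (8).

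**Case 2: $A^2=pA+q$ and $G$ is not exceptional.** The number $p$ is the sum of the two roots of the minimal polynomial, so $p>0$. The matrix $D_*=(M-q)/p$ solves (9) and gives $X=-pI$. The resulting $G'=p-A$ has eigenvalues in the right half-plane and is unstable.

Any other solution differs from $D_*$ by an element of $\mathcal S$ with eigenvectors $e_1,\dots,e_\ell$. Here $\mu\ge n/2\ge2$, so $\ell\ge3$. Since $G$ is quadratic and not exceptional, Lemma 2 applies. The difference kills $e_1,\dots,e_\ell$ and is zero. This completes (a).

**Case 3: $G$ is exceptional.** If $A$ is scalar, every scalar $X$ solves (8). Otherwise $A$ is quadratic, and $D_*$ is available. There is also an invertible $D_1\in\mathcal S$ commuting with $C$:

- If $A$ is symmetric, take $D_1=I$.
- If $F=\lambda+uv^T$, take $D_1=\sum_i\frac{u\cdot e_i}{v\cdot e_i}\,e_ie_i^T$, so that $FD_1=\lambda D_1+uu^T$.

Then $X=(D_*+\tau D_1-A)^{-1}E$ solves (8) at all frequencies for large $\tau$. It is nonzero and tends to zero, so $G-X$ is stable. End of proof.

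**Theorem 4.** In the passive neuron model, there are stable $G'\ne G$ arbitrarily close to $G$ that give explanations of order zero

(a) at any two given frequencies, for every $G$ and $B$;

(b) at all frequencies, if $\mu=1$ and $d\le1$, for almost every $B$.

**Proof.** (a) Let the columns of $W$ be a basis of a minimal nonzero real invariant subspace of $P_1^{-T}P_2^T$. Put $U=P_1^TW$, so that $P_k^TW=UJ_k$ with $J_1=I$. For $X=UxW^T$, equation (8) becomes
$$J_kx^T-xJ_k^T+x(W^TQ_kW)x^T=0,\qquad k=1,2.$$
If the subspace is a line, every scalar $x$ is a solution. If it is a plane, these are two equations in four unknowns. Their differentials at zero are independent because $J_2$ is not scalar. The implicit function theorem gives small nonzero solutions.

(b) If $d=1$, write $B=b$. If $d=0$, choose any generic $b$, and choose the irrelevant parameter $g$ so that $E$ is invertible.

By (G1), the map $D\mapsto Db$ is injective on $\mathcal S$. Also $\dim\mathcal S\ge n$, since $\mathcal S$ is the kernel of $D\mapsto\operatorname{alt}(FD)$ from symmetric to antisymmetric matrices. Hence $\dim\mathcal S=n$, and both maps are onto.

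So (9) has a symmetric solution $D_0$ with $D_0b=0$, and there is $D_1\in\mathcal S$ with $D_1b=b$. Both commute with $C$. The range of $D_1$ is $F$-invariant and contains $b$, so $D_1$ is invertible. Take $X=(D_0+\tau D_1-A)^{-1}E$ with $\tau$ large. End of proof.
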